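# On the Optimal Complexity of Distributionally Robust Optimization under Divergence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) minimizes the worst expected loss over a divergence ball around the data distribution. For convex losses and the $\chi^2$ ball, Levy, Carmon, Duchi and Sidford gave a dimension-free method that uses $\tilde O(\varepsilon^{-3})$ stochastic gradients, and left open whether the $\Omega(\varepsilon^{-2})$ lower bound can be attained. We show that it can, with no logarithmic factor. More generally, for normalized losses and every $\phi$-divergence, the optimal error after $T$ samples equals, up to universal constants, the largest Euclidean norm of an admissible reweighting of $T$ points. The optimal method uses one sample per step and stores two scalars besides the iterate. A multilevel Monte Carlo method extends the characterization to law-invariant coherent risk measures, up to a polylogarithmic factor.

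## 1 Introduction

This paper concerns the number of samples and gradients needed to solve a convex DRO problem. In DRO, an adversary may reweight the data within a divergence ball, and the learner minimizes the resulting worst-case loss [3, 6, 20]. For large models and data sets, the relevant guarantees are those that depend on neither the dimension nor the size of the support.

Levy et al. [13] obtained such guarantees with multilevel Monte Carlo (MLMC) gradient estimators. Their rates are optimal up to logarithms for the conditional value at risk (CVaR) and for the $\chi^2$ penalty. For the $\chi^2$ constraint, their method needs $\tilde O(\varepsilon^{-3})$ gradients to reach accuracy $\varepsilon$, while the lower bound of Duchi and Namkoong [6] is $\Omega(\varepsilon^{-2})$. They state this gap as an open problem.

The difficulty lies in the Lagrange multiplier of the constraint. If it is recomputed from each batch, one rare sample can change all the weights, and the variance of the gradient need not decrease with the batch size [13]. If it is treated as an optimization variable, it may be as small as $\varepsilon$, and the uniform bound on the variance then grows as $\varepsilon\to0$.

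We avoid the need for a uniform variance bound. We carry the multiplier across iterations and update it so that, on every sample path, the weights of the *whole run* are within a constant factor of an admissible reweighting. The accumulated noise is then controlled by the geometry of the divergence ball. This gives the optimal rate for all $\phi$-divergences at once. We complement it with a matching lower bound and an extension to general risk measures.

Several ingredients have precedents. The dual formulation is classical [3, 20], and so are mirror descent with a logarithmic barrier [1] and suffix averaging [19]. Bounding a cumulative constraint violation by telescoping a dual variable is standard in queueing control and online allocation [2, 16]. We use that device to bound the gradient noise. Apart from [6, 13], the closest work is that of Jia, Lan and Zhang [10]. They prove nearly matching bounds for a different risk, the mean $L_p$ semideviation, by applying stochastic approximation to a lifted problem that also lacks a uniform Lipschitz constant. To our knowledge, neither the exact $\chi^2$ rate nor a characterization for general divergences was known.

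## 2 Background on Distributionally Robust Optimization

Let $S$ be a sample from an unknown distribution $P$, and let $\ell(x,S)$ be the loss of a parameter $x\in X$. All functions are assumed measurable, and $\|\cdot\|$ is the Euclidean norm.

**Assumption 1 (Convex and Bounded Losses).** The set $X\subset\mathbb R^d$ is compact and convex, with diameter at most $R$. For each $s$, the function $\ell(\cdot,s):X\to[0,B]$ is convex and has subgradients $g(x,s)$ with $\|g(x,s)\|\le G$.

**Assumption 2 (Divergence Ball).** The function $\phi:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous with $\phi(1)=0$, and $\rho>0$. The risk of a bounded function $Z$ of $S$ is
$$\mathcal R(Z)=\sup\{\mathbb E[wZ]:\ w\ge0,\ \mathbb Ew=1,\ \mathbb E\phi(w)\le\rho\}.$$

Here $w=w(S)$ is the adversary's likelihood ratio, which we call *feasible* if it satisfies the three constraints. The $\chi^2$ ball corresponds to $\phi(w)=(w-1)^2/2$. CVaR at level $\alpha$ corresponds to $\phi=0$ on $[0,1/\alpha]$ and $\phi=\infty$ elsewhere. The problem is
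$$\underset{x\in X}{\text{minimize}}\quad L(x):=\mathcal R(\ell(x,S)),$$
and we write $L^*$ for its optimal value.

The *minimax error* $\mathcal E_T$ is the best bound on $\mathbb EL(\hat x)-L^*$ that an algorithm with $T$ independent samples can guarantee over all instances satisfying Assumption 1, in all dimensions. Our algorithms evaluate one loss and one subgradient per sample. Our lower bounds allow unlimited computation and full knowledge of $\ell$. The results therefore describe both the sample complexity and the gradient complexity.

Call a probability vector $q\in\mathbb R^T$ *admissible* if $\frac1T\sum_i\phi(Tq_i)\le\rho$, and define
$$\omega_T:=\max\{\|q\|:\ q\in\mathbb R^T\text{ admissible}\}\in[T^{-1/2},1].$$
Thus $\omega_T^{-2}$ is the smallest effective sample size, in the sense of Kish [11], that the adversary can produce from $T$ points. For the $\chi^2$ ball, admissibility reads $T\|q\|^2\le1+2\rho$, so $\omega_T^2=\min\{1,(1+2\rho)/T\}$.

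## 3 Self-Normalizing Dual SGD

Fix any $\omega\in[\omega_T,1]$ and put $M=T\omega$. For $z=(x,\eta,\lambda)$ with $\lambda>0$, we use the dual objective with weights capped at $M$:
$$f(z,s)=\eta+\lambda\rho+\max_{0\le w\le M}\{w(\ell(x,s)-\eta)-\lambda\phi(w)\},\qquad F(z)=\mathbb Ef(z,S).$$
As a supremum of convex functions, $f$ is jointly convex in $z$. Algorithm 1 takes stochastic subgradient steps in $x$ and $\eta$, and additive steps in $1/\lambda$.

> **Algorithm 1: Self-normalizing dual SGD**
>
> Choose $x_1\in X$, and set $\eta_1=0$ and $\lambda_1=B/\rho$.
>
> For $t=1,\dots,T$:
>
> 1. Draw $S_t$ and evaluate $Z_t=\ell(x_t,S_t)$ and $g_t=g(x_t,S_t)$.
> 2. Let $w_t$ be the largest maximizer of $w(Z_t-\eta_t)-\lambda_t\phi(w)$ on $[0,M]$.
> 3. With $\Pi_X$ the Euclidean projection, update
> $$x_{t+1}=\Pi_X\Big(x_t-\frac{R}{GM}w_tg_t\Big),\qquad \eta_{t+1}=\eta_t+\frac BM(w_t-1),$$
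> $$\frac1{\lambda_{t+1}}=\max\Big\{\frac\rho B,\ \frac1{\lambda_t}+\frac{\rho-\phi(w_t)}{4BM}\Big\}.$$
>
> Return the average $\bar x$ of $x_t$ over $\lfloor T/2\rfloor<t\le T$.

For the $\chi^2$ ball, step 2 clips $1+(Z_t-\eta_t)/\lambda_t$ to $[0,M]$.

The variable $\eta_t$ records how much mass the past weights have used, and $1/\lambda_t$ records how much of the divergence budget they have left unused. A large weight raises the price of later weights. As a result, although a single weight may be as large as $M$, the entire sum $\sum_tw_t^2$ is always $O(M^2)$.

## 4 Theoretical Guarantee

Our main results are the following two bounds. All proofs are in the appendix.

**Theorem 1 (Upper Bound for Every Divergence).** Under Assumptions 1 and 2, for $T\ge2$, Algorithm 1 satisfies
$$\mathbb EL(\bar x)-L^*\le3400\,(GR+B)\,\omega .$$

**Theorem 2 (Lower Bound for Every Divergence).** Under Assumption 2, for $T\ge2$,
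$$\mathcal E_T\ge\tfrac18\min\{GR,B\}\,\omega_T.$$

Hence $\mathcal E_T\asymp GR\,\omega_T$ whenever $B\asymp GR$, with constants independent of $\phi$, $\rho$ and $T$. For the $\chi^2$ ball this gives the complexity $\Theta((1+\rho)(GR/\varepsilon)^2)$ for small $\varepsilon/(GR)$, which answers the question of [13]. For $\rho\ge1$ we can also drop the relation between $B$ and $GR$.

**Corollary 3 (The $\chi^2$ Constraint).** For the $\chi^2$ ball with $\rho\ge1$, all $G,R,B>0$ and all $T\ge2$, up to universal constants,
$$\mathcal E_T\asymp\min\Big\{GR,\ B,\ (GR+B)\sqrt{\rho/T}\Big\}.$$

The same quantity governs a larger class of risks. A *spectrum* is a nonincreasing probability density on $(0,1)$. Write $Z^\downarrow$ for the nonincreasing function on $(0,1)$ that has the law of $Z$.

**Assumption 3 (Law-Invariant Risk).** For a nonempty convex set $\Sigma$ of spectra, $\mathcal R(Z)=\sup_{\sigma\in\Sigma}\int_0^1\sigma(u)Z^\downarrow(u)\,du$.

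By Kusuoka's theorem [12], every law-invariant coherent risk measure with the Fatou property on an atomless space has this form. In this setting, the admissible vectors in $\mathbb R^T$ are those with $q_i=\int_{(i-1)/T}^{i/T}\sigma$ for some $\sigma\in\Sigma$, together with their limits. Again $\omega_T$ is their largest norm.

**Theorem 4 (General Risk Measures).** Under Assumptions 1 and 3, for $T\ge8$ and a universal constant $C$,
$$\tfrac18\min\{GR,B\}\,\omega_T\le\mathcal E_T\le C\,(GR+B)\,\omega_T\log^{5/2}T .$$

Table 1 lists the resulting complexities for common divergences.

| Constraint | Order of $\omega_T$ | Levy et al. [13] | Optimal complexity (this paper) |
|---|---|---|---|
| $\chi^2$ | $\sqrt{(1+\rho)/T}$ | $\tilde O((1+\rho)\varepsilon^{-3})$ | $\Theta((1+\rho)\varepsilon^{-2})$ |
| CVaR | $1/\sqrt{\alpha T}$ | $\tilde O(\alpha^{-1}\varepsilon^{-2})$ | $\Theta(\alpha^{-1}\varepsilon^{-2})$ |
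| Cressie–Read, $k>2$ | $T^{-1/2}$ | – | $\Theta(\varepsilon^{-2})$ |
| Cressie–Read, $1<k<2$ | $T^{-(k-1)/k}$ | – | $\Theta(\varepsilon^{-k/(k-1)})$ |
| Kullback–Leibler | $1/\log T$ | – | $\exp(\Theta(1/\varepsilon))$ |

*Table 1: Dimension-free complexity for $B=GR=1$, large $T$ and small $\varepsilon$. In the last three rows, $\rho$ and $k$ are fixed.*

## 5 Examples

Applying the theorems requires only an estimate of $\omega_T$. Appendix C gives the calculations for Table 1.

For the Cressie–Read family, the exponents agree with the statistical rates of [6]. The upper bounds there use uniform convergence and depend on the complexity of the model class. Theorem 1 shows that, for convex losses, one pass over the data attains these exponents in any dimension.

For the Kullback–Leibler ball, the adversary can place mass of order $1/\log T$ on one point. No method therefore has polynomial complexity uniformly over distributions.

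For a single spectrum $\sigma\in L^2$, the Cauchy–Schwarz inequality gives $\omega_T\le\|\sigma\|_{L^2}/\sqrt T$. By Theorem 4, the supremum over any family of spectra bounded in $L^2$ can still be minimized with $\tilde O(\varepsilon^{-2})$ gradients.

## 6 Conclusions

The dimension-free complexity of convex DRO is determined by the smallest effective sample size that the adversary can produce. In particular, the $\chi^2$ constraint costs $\Theta(\varepsilon^{-2})$ gradients. We have not optimized the constants. For general $\phi$, our bounds match when $B$ and $GR$ are comparable. Whether the logarithms in Theorem 4 are necessary remains open.

## Appendix A. A Review on Divergence-Constrained DRO

### A.1 Literature on algorithms for DRO

For finitely supported distributions, Namkoong and Duchi [15] maintain one weight per data point, and Carmon and Hausler [5] use acceleration with a ball oracle. These guarantees depend on the size of the support. Mehta et al. [14] study stochastic methods for a fixed spectrum. Qi et al. [18] treat the Kullback–Leibler constraint with a fixed positive lower bound on the multiplier, on which their constants depend.

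MLMC for path simulation is due to Giles [8]. Appendix B.3 uses the randomized form of Blanchet and Glynn [4], which Levy et al. [13] applied to CVaR. Our estimator there is a version of their CVaR estimator, controlled at all CVaR levels simultaneously.

### A.2 Duality with capped weights

We prove the form of the classical duality [3, 20] that we need. Note that $\phi$ is nonincreasing on $[0,1]$ and nondecreasing on $[1,\infty)$, and that $1\le\sqrt T\le M\le T$.

**Lemma 5 (Balancing).** For every integrable $w\ge0$ there is a $w'$, lying pointwise between $w$ and $1$, such that $\mathbb Ew'=1$ and $w'-w$ has constant sign. In particular, $\phi(w')\le\phi(w)$ and $\mathbb E|w'-w|=|\mathbb Ew-1|$.

*Proof.* If $\mathbb Ew>1$, take $w'=w-\beta(w-1)_+$ with $\beta=(\mathbb Ew-1)/\mathbb E(w-1)_+\in(0,1]$. If $\mathbb Ew<1$, take $w'=w+\beta(1-w)_+$ with $\beta=(1-\mathbb Ew)/\mathbb E(1-w)_+\in(0,1]$. Otherwise take $w'=w$. ∎

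Let $\mathcal Z=X\times[-B,2B]\times(0,B/\rho]$ and $F^*=\inf_{\mathcal Z}F$. The function $f$ is bounded on $\mathcal Z$.

**Lemma 6 (Capped Duality).** For every $z=(x,\eta,\lambda)\in\mathcal Z$ we have $L(x)\le F(z)+B\omega$. Moreover, $F^*\le L^*$.

*Proof.* Write $Z=\ell(x,S)$ and let $w$ be feasible. By Jensen's inequality, the vector $q_i=\int_{(i-1)/T}^{i/T}w^\downarrow$ is admissible, so $q_1\le\omega$. For $u>1/T$ we have $w^\downarrow(u)\le Tq_1\le M$. Hence $\mathbb E(w-M)_+\le q_1\le\omega$.

Balancing $\min\{w,M\}$ gives a feasible $w'$ with $\min\{w,M\}\le w'\le M$. Therefore
$$\mathbb E[wZ]-B\omega\le\mathbb E[w'Z]\le\eta+\lambda\rho+\mathbb E[w'(Z-\eta)-\lambda\phi(w')]\le F(z).$$
This proves the first claim.

For the second, let $w$ range over the convex set $\{0\le w\le M,\ \mathbb E\phi(w)<\infty\}$, and put
$$\Psi(w,\eta,\lambda)=\mathbb E[wZ]+\eta(1-\mathbb Ew)+\lambda(\rho-\mathbb E\phi(w)).$$
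This function is concave in $w$, and it is affine and continuous in $(\eta,\lambda)$ on the compact rectangle $[0,B]\times[0,B/\rho]$. By the minimax theorem [7],
$$\min_{\eta,\lambda}\sup_w\Psi=\sup_w\Big\{\mathbb E[wZ]-B(\mathbb Ew-1)_+-\tfrac B\rho(\mathbb E\phi(w)-\rho)_+\Big\}.\tag{1}$$

Given $w$, let $w'$ be its balanced version, so that $\mathbb E[wZ]-B(\mathbb Ew-1)_+\le\mathbb E[w'Z]$. Let $k=\max\{1,\mathbb E\phi(w)/\rho\}$. Then $w''=1+(w'-1)/k$ is feasible by convexity, and
$$\mathbb E[(w'-w'')Z]=(1-1/k)\,\mathbb E[(w'-1)Z]\le(k-1)B=\tfrac B\rho(\mathbb E\phi(w)-\rho)_+.$$
So (1) is at most $L(x)$.

For $\lambda>0$, pointwise maximization gives $\sup_w\Psi=F(x,\eta,\lambda)$. If the minimum in (1) occurs at $\lambda=0$, then $F(x,\eta,\lambda')\le L(x)+\lambda'\rho$ for all $\lambda'>0$. In both cases $F^*\le L(x)$, and $x$ was arbitrary. ∎

## Appendix B. Theoretical Analysis

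### B.1 Upper bound

Throughout this subsection, we write
$$v_t=w_t-1,\qquad u_t=\frac{\lambda_t(\rho-\phi(w_t))}{4BM},\qquad K=(GR+B)M.$$
The multiplier update then reads $1/\lambda_{t+1}=\max\{\rho/B,\ (1+u_t)/\lambda_t\}$. We begin with the bound on the weights, which holds for every sequence of samples.

**Lemma 7 (Self-Normalization).** The iterates $z_t=(x_t,\eta_t,\lambda_t)$ stay in $\mathcal Z$, and $-\frac12\le u_t\le\frac14$. Moreover,
$$\sum_{t=1}^Tv_t^2\le(19M)^2,\qquad\sum_{t=1}^Tw_t^2\le(20M)^2,\qquad\sum_{t=1}^Tu_t^2\le91.$$

*Proof.* Comparing $w_t$ with $w=1$ in step 2 gives
$$0\le\lambda_t\phi(w_t)\le v_t(Z_t-\eta_t).$$
Thus $v_t\le0$ when $\eta_t>B$, and $v_t\ge0$ when $\eta_t<0$. Since $|v_t|\le M$, each step changes $\eta_t$ by at most $B$. By induction, $\eta_t\in[-B,2B]$. It follows that $|Z_t-\eta_t|\le2B$, and so
$$\lambda_t\phi(w_t)\le2B|v_t|,\qquad-\frac{|v_t|}{2M}\le u_t\le\frac1{4M},\tag{2}$$
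where the last inequality uses $\lambda_t\le B/\rho$. This proves the first two claims.

*Total mass.* The updates of $\eta$ telescope, so $|\sum_tv_t|=M|\eta_{T+1}|/B\le2M$. Since $v_t\ge-1$, we also get $\sum_t|v_t|\le2M+2T\le4T$.

*Total divergence.* We claim that
$$\phi(w_t)\le\rho+4BM\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big)+4\rho|v_t|.$$
If the maximum in the update is attained by its second argument, this holds with equality after dropping the last term. Otherwise $1/\lambda_{t+1}=\rho/B\le1/\lambda_t$ and $1/(2\lambda_t)\le(1+u_t)/\lambda_t<\rho/B$. In that case (2) gives $\phi(w_t)\le4\rho|v_t|$, and the claim holds again. Summing over $t$ and using $\lambda_{T+1}\le\lambda_1$ yields
$$\sum_t\phi(w_t)\le17\rho T.$$

*Euclidean norm.* Apply Lemma 5 to $(w_t)$ under the uniform distribution on $\{1,\dots,T\}$. We obtain a vector $v'\ge-1$ with
$$\sum_tv_t'=0,\qquad\|v-v'\|_1\le2M,\qquad\sum_t\phi(1+v'_t)\le17\rho T.$$
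By convexity, $q_t=(1+v_t'/17)/T$ is admissible. Hence
$$T+\|v'\|^2/17^2=T^2\|q\|^2\le M^2.$$
Therefore $\|v\|\le17M+2M$ and $\|w\|\le19M+\sqrt T\le20M$. Finally, (2) gives $\sum_tu_t^2\le19^2/4+T/(16M^2)\le91$. ∎

Next, we bound the regret on random time intervals. Let $h(y)=y-1-\log y$, which is nonnegative.

**Lemma 8 (Regret on an Interval).** Fix $z^\circ=(x^\circ,\eta^\circ,\lambda^\circ)\in\mathcal Z$. Let $s,s'\in\{1,\dots,T+1\}$ be random times such that each event $\{s\le t<s'\}$ is determined by $S_1,\dots,S_{t-1}$. Then
$$\mathbb E\sum_{s\le t<s'}\big(F(z_t)-F(z^\circ)\big)\le550K+4K\,\mathbb E\big[\mathbf 1\{s<s'\}\,h(\lambda^\circ/\lambda_s)\big].$$

*Proof.* Using $w_t$ as a candidate in the maximum that defines $f(z^\circ,S_t)$, we get
$$f(z_t,S_t)-f(z^\circ,S_t)\le w_t\langle g_t,x_t-x^\circ\rangle-v_t(\eta_t-\eta^\circ)+(\lambda_t-\lambda^\circ)(\rho-\phi(w_t)).$$
Expanding squares, and using that the projection is nonexpansive, gives
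$$w_t\langle g_t,x_t-x^\circ\rangle\le\frac{GM}{2R}\big(\|x_t-x^\circ\|^2-\|x_{t+1}-x^\circ\|^2\big)+\frac{GR}{2M}w_t^2,$$
$$-v_t(\eta_t-\eta^\circ)=\frac M{2B}\big((\eta_t-\eta^\circ)^2-(\eta_{t+1}-\eta^\circ)^2\big)+\frac B{2M}v_t^2.$$

For the third term, put $y=\lambda^\circ/\lambda_t$. Since $-\log(1+u)\le-u+u^2$ for $u\ge-\frac12$,
$$h(y(1+u_t))-h(y)\le(y-1)u_t+u_t^2.$$
We also have $h(\lambda^\circ/\lambda_{t+1})\le h(y(1+u_t))$. Indeed, the two arguments differ only when $y(1+u_t)<\lambda^\circ/\lambda_{t+1}=\lambda^\circ\rho/B\le1$, and $h$ decreases on $(0,1]$. Hence
$$(\lambda_t-\lambda^\circ)(\rho-\phi(w_t))=4BM(1-y)u_t\le4BM\big(h(\lambda^\circ/\lambda_t)-h(\lambda^\circ/\lambda_{t+1})+u_t^2\big).$$

On the event $s<s'$, sum these three bounds over $s\le t<s'$. By Lemma 7, the result is at most
$$\big(\tfrac12+200\big)GRM+\big(\tfrac92+\tfrac{361}2+364\big)BM+4BM\,h(\lambda^\circ/\lambda_s)\le550K+4K\,h(\lambda^\circ/\lambda_s).$$
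Take expectations, using that $S_t$ is independent of the pair $(z_t,\mathbf 1\{s\le t<s'\})$. ∎

Applied to the whole run, Lemma 8 would lose a factor $\log(\lambda_1/\lambda^\circ)$. To remove it, we compare with a near-optimal point whose multiplier is almost as large as possible. By convexity, the gap grows at least linearly in $\lambda$ beyond that point. Write $\Delta(z)=F(z)-F^*$.

**Lemma 9 (Choice of Comparator).** For each $\delta>0$ there is a point $z^\circ\in\mathcal Z$ with $\Delta(z^\circ)\le\delta$ such that every $z=(x,\eta,\lambda)\in\mathcal Z$ satisfies
$$\lambda/\lambda^\circ\le2\max\{1,\Delta(z)/\delta\}.$$

*Proof.* Let $\Lambda$ be the supremum of the last coordinate over $\{z\in\mathcal Z:\Delta(z)\le\delta\}$. Choose $z^\circ$ in this set with $\lambda^\circ\ge\Lambda/2$. If $\Delta(z)\le\delta$, then $\lambda\le\Lambda$ and we are done.

Otherwise take any $0<\beta<\delta/\Delta(z)$, and any $z'\in\mathcal Z$ with $\Delta(z')\le\delta-\beta\Delta(z)$. By convexity, $\Delta(\beta z+(1-\beta)z')\le\delta$. The last coordinate of this point is at least $\beta\lambda$, so $\beta\lambda\le\Lambda$. Let $\beta$ tend to $\delta/\Delta(z)$. ∎

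We can now prove the main theorem.

**Theorem 1 (restated).** Under Assumptions 1 and 2, for $T\ge2$, Algorithm 1 satisfies $\mathbb EL(\bar x)-L^*\le3400(GR+B)\omega$.

*Proof.* Take $z^\circ$ from Lemma 9 with $\delta=20K/T$, and write $\Delta_t=\Delta(z_t)\ge0$. Let $\tau$ be the first $t\le T$ with $\lambda_t\le4\lambda^\circ$, and let $\tau=T+1$ if there is none.

*From time $\tau$ on.* If $\tau\le T$, then $\lambda_\tau\ge\lambda^\circ$. For $\tau=1$ this holds because $\lambda_1=B/\rho$. For $\tau>1$ it holds because $u_{\tau-1}\le\frac14$ implies $\lambda_\tau\ge\frac45\lambda_{\tau-1}$. Thus $h(\lambda^\circ/\lambda_\tau)\le h(\frac14)<1$. Lemma 8 with $(s,s')=(\tau,T+1)$ gives
$$\mathbb E\sum_{t=\tau}^T\Delta_t\le554K+T\delta=574K.\tag{3}$$

*Before time $\tau$.* For $t<\tau$ we have $\lambda_t>4\lambda^\circ$. Lemma 9 then gives $\Delta_t>2\delta$ and $\lambda_t/\lambda^\circ\le2\Delta_t/\delta$. Consequently,
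$$F(z_t)-F(z^\circ)\ge\Delta_t/2,\qquad h(\lambda^\circ/\lambda_t)\le\log(\lambda_t/\lambda^\circ)\le\sqrt{2\Delta_t/\delta}.$$
Define
$$e_t=\mathbb E[\Delta_t\mathbf 1\{t<\tau\}],\qquad H_s=\sum_{t=s}^Te_t-1100K.$$
Apply Lemma 8 with a deterministic $s\le T$ and $s'=\tau$. Together with Jensen's inequality, it gives
$$H_s\le8K\sqrt{2e_s/\delta}.$$

Let $m=\lfloor T/2\rfloor+1$, so that $m-1\ge T/3$. Suppose that $H_m>0$. The sequence $H_s$ is nonincreasing, so for every $s<m$,
$$\frac1{H_{s+1}}-\frac1{H_s}=\frac{e_s}{H_sH_{s+1}}\ge\frac{e_s}{H_s^2}\ge\frac{\delta}{128K^2}.$$
Summing gives $H_m\le128K^2/(\delta(m-1))\le20K$. This bound is trivial if $H_m\le0$. In either case,
$$\sum_{t=m}^Te_t\le1120K.\tag{4}$$

*Combining the two parts.* By (3) and (4), $\mathbb E\sum_{t=m}^T\Delta_t\le1694K$. This sum has at least $T/2$ terms. Convexity of $L$ and Lemma 6 now give
$$\mathbb EL(\bar x)-L^*\le3388\,K/T+B\omega\le3400(GR+B)\omega.\qquad∎$$

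### B.2 Lower bounds

We hide one sign at each point of the support. A constant fraction of these points is never sampled.

**Lemma 10 (Unseen Points).** Under Assumption 2 or Assumption 3, for $T\ge2$ and every admissible $q\in\mathbb R^T$,
$$\mathcal E_T\ge\frac18\sum_{i=1}^Tq_i\min\Big\{\frac{GRq_i}{\|q\|},\,B\Big\}.$$

*Proof.* Let $c_i=\frac12\min\{GRq_i/\|q\|,B\}$ and $X=\prod_i[-c_i/G,c_i/G]$. The diameter of $X$ is $2\|c\|/G\le R$. A sample is a pair $(i,b)\in\{1,\dots,T\}\times\{\pm1\}$, with loss
$$\ell(x,(i,b))=c_i-bGx_i\in[0,B].$$
For $\zeta\in\{\pm1\}^T$, let $P_\zeta$ be uniform on the pairs $(i,\zeta_i)$. The point $x_i=\zeta_ic_i/G$ shows that $L^*=0$. For every $x\in X$,
$$L(x)\ge\sum_iq_i(c_i-\zeta_iGx_i).$$
Under Assumption 2, this follows by taking $w=Tq_i$ at the $i$th point. Under Assumption 3, it follows from the rearrangement inequality.

Draw $\zeta$ uniformly. Index $i$ is absent from the sample with probability $(1-1/T)^T\ge\frac14$. Conditionally on this event, $\zeta_i$ is a uniform sign independent of the output $\hat x$. Every summand is nonnegative, so $\mathbb EL(\hat x)\ge\frac14\sum_iq_ic_i$. Some fixed $\zeta$ attains at least this average. ∎

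*Proof of Theorem 2 and of the lower bound in Theorem 4.* Choose $q$ with $\|q\|=\omega_T$. Since $q_i\le\|q\|$, the minimum in Lemma 10 is at least $\min\{GR,B\}\,q_i/\|q\|$. Summing over $i$ gives the claim. ∎

*Proof of Corollary 3.* Every point has error at most $\min\{GR,B\}$, so the upper bound follows from Theorem 1.

For the lower bound, let $q$ be uniform on $\lceil T/(1+2\rho)\rceil$ coordinates. It is admissible and has $\|q\|\ge\omega_T/\sqrt2$. Lemma 10 gives
$$\mathcal E_T\ge\tfrac18\min\{GR\,\omega_T/\sqrt2,\ B\}.$$
This suffices if $GR\ge B$, and also if $T<1+2\rho$, since then $\omega_T=1$. It remains to show that $\mathcal E_T\gtrsim\min\{GR,B\omega_T\}$ when $T\ge1+2\rho$.

Set
$$\alpha=\frac1{1+2\rho}\le\frac13,\qquad p=\frac1{2T}\le\frac\alpha2,\qquad b=\frac B2\sqrt{2\rho p(1-p)},\qquad a=\min\{GR,b/3\}.$$
Then $B\omega_T/4\le b\le B/2$. On $X=[0,R]$, with $y=x/R$ and $s\in\{0,1,2\}$, define
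$$\ell(x,s)=\tfrac34a(1-y)+ay\,\mathbf 1\{s=1\}+\tfrac B2\mathbf 1\{s=2\}.$$
This loss satisfies Assumption 1. Let $P_0$ put mass $\alpha$ on $1$ and the rest on $0$. Let $P_1$ return $2$ with probability $p$, and otherwise sample from $P_0$. Write $\mathrm{err}_j(y)$ for the error under $P_j$.

Under $P_0$, the weight $\mathbf 1\{s=1\}/\alpha$ is feasible, so $\mathrm{err}_0(y)=ay/4$.

Under $P_1$, let $r(y)$ be the risk of the sum of the last two terms of $\ell$. It is nondecreasing in $y$. The weight
$$w=1+\sqrt{\frac{2\rho}{p(1-p)}}\,\big(\mathbf 1\{s=2\}-p\big)$$
is feasible because $p\le\alpha$, and it gives $r(0)\ge Bp/2+b$. The Cauchy–Schwarz inequality gives $\mathcal R(Z)\le\mathbb EZ+\sqrt{2\rho\operatorname{Var}Z}$. The two indicators are negatively correlated and $2\rho\alpha\le1$, so
$$r(1)\le\frac a3+\frac{Bp}2+\sqrt{b^2+a^2}\le r(0)+\frac a3+\frac{a^2}{2b}\le r(0)+\frac a2.$$
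Comparing $y$ with $1$, we get
$$\mathrm{err}_1(y)\ge\tfrac34a(1-y)-\tfrac a2=\tfrac a4-3\,\mathrm{err}_0(y).$$

Finally, $P_1^{\otimes T}\ge(1-p)^TP_0^{\otimes T}\ge\frac12P_0^{\otimes T}$ and $\mathrm{err}_1\ge0$. Every algorithm therefore has $2\mathbb E_1\mathrm{err}_1+3\mathbb E_0\mathrm{err}_0\ge a/4$. Thus $\mathcal E_T\ge a/20\ge\frac1{20}\min\{GR,B\omega_T/12\}$. ∎

### B.3 General risk measures

Under Assumption 3 we carry the whole spectrum across iterations, and use each batch only to estimate a quantity that is linear in it. Let $n=2^J$ be the largest power of two with $n(1+3J)\le T$. Since $T\ge8$, we have $J\ge1$, and maximality gives $T/n\le14J$.

For $\sigma\in\Sigma$, write $Q(\alpha)=\int_0^\alpha\sigma$. The Cauchy–Schwarz inequality gives, for every positive integer $N$,
$$Q(\alpha)\le\sqrt{\lceil N\alpha\rceil}\,\omega_N.\tag{5}$$

**Lemma 11 (Discretization).** We have $\omega_n^2\le3(T/n)\omega_T^2$. Moreover, let $Z_{(1)}\ge\dots\ge Z_{(n)}$ be sorted independent copies of $Z\in[0,B]$. Then
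$$\mathcal R(Z)-B\omega_n\le\max_{q\in\mathbb R^n\text{ admissible}}\ \mathbb E\sum_iq_iZ_{(i)}\le\mathcal R(Z).$$

*Proof.* Let $q\in\mathbb R^n$ and $q'\in\mathbb R^T$ come from the same $\sigma$. By (5), $q_1^2\le2(T/n)\omega_T^2$. Since $\sigma\le Tq_i'$ on $(i/T,(i+1)/T)$,
$$\sum_{i\ge2}q_i^2\le\frac1n\int_{1/T}^1\sigma^2\le\frac Tn\|q'\|^2.$$
This proves the first claim.

For the second, put $\alpha_y=\mathbb P(Z>y)$, and let $N_y$ count the copies that exceed $y$. Then
$$\int_0^1\sigma Z^\downarrow=\int_0^BQ(\alpha_y)\,dy,\qquad\sum_iq_iZ_{(i)}=\int_0^BQ(N_y/n)\,dy.$$
It suffices to show that $0\le Q(\alpha)-\mathbb EQ(N/n)\le\omega_n$ for $N\sim\mathrm{Bin}(n,\alpha)$. The left inequality follows from concavity of $Q$. If $n\alpha\le1$, the right one follows from (5). If $n\alpha>1$, use $Q(\beta)\ge Q(\alpha)\min\{1,\beta/\alpha\}$ and (5) to get
$$Q(\alpha)-\mathbb EQ(N/n)\le Q(\alpha)\frac{\mathbb E(n\alpha-N)_+}{n\alpha}\le\frac{\sqrt{2n\alpha}\,\omega_n}{2\sqrt{n\alpha}}\le\omega_n.\qquad∎$$

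We now write the discretized problem as a saddle-point problem. Given $x$ and a batch of $m$ samples, sort the batch by decreasing loss. Break ties with independent uniform labels attached to the samples. For $k=1,\dots,n$, let $\pi_i=\min\{1,(km/n-i+1)_+\}$ and define
$$A_k^m=\frac n{m\sqrt k}\sum_{i=1}^m\pi_i\,\ell(x,S_{(i)}),\qquad\Gamma_k^m=\frac n{m\sqrt k}\sum_{i=1}^m\pi_i\,g(x,S_{(i)}).$$
For $m=n$, the quantity $A_k^n$ is the sum of the $k$ largest losses divided by $\sqrt k$. It is convex in $x$, with subgradient $\Gamma_k^n$.

Map each admissible $q\in\mathbb R^n$ to the vector $\mu_k=\sqrt k\,(q_k-q_{k+1})\ge0$, where $q_{n+1}=0$. The image $Y$ is compact and convex. Summation by parts gives
$$\Phi(x,\mu):=\sum_k\mu_k\,\mathbb EA_k^n=\mathbb E\sum_iq_i\,\ell(x,S_{(i)}),$$
$$\|\mu\|_1=\sum_kq_k(\sqrt k-\sqrt{k-1})\le\omega_n\sqrt{1+\log n}\le\omega_n\sqrt{2J}=:r.$$

To estimate the derivatives of $\Phi$, draw a level $j\ge1$ with probability $2^{-j}$. If $j\le J$, draw a batch of size $m=2^j$. Let $\bar A^{m/2}$ be the average of $A^{m/2}$ over its two halves, and set
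$$\hat A=A^1+2^j\,\mathbf 1\{j\le J\}\,(A^m-\bar A^{m/2}),$$
where $A^1$ uses one further sample. Define $\hat\Gamma$ in the same way from the same samples.

**Lemma 12 (Simultaneous Multilevel Estimates).** We have $\mathbb E\hat A=\mathbb EA^n$ and $\mathbb E\hat\Gamma=\mathbb E\Gamma^n$. Moreover,
$$\mathbb E\max_k|\hat A_k|^2\le12B^2nJ^2,\qquad\mathbb E\max_k\|\hat\Gamma_k\|^2\le12G^2nJ^2.$$

*Proof.* The expectations telescope over the levels, which gives unbiasedness.

Fix a batch of size $m$. Let $\zeta_i=1$ if the sample of rank $i$ lies in the first half, and $\zeta_i=-1$ otherwise. By exchangeability, $\zeta$ is a uniformly random balanced sign sequence. Let $W$ be the linear interpolation of its partial sums, and let $\Xi=\max_{1\le i\le m}|W(i)|/\sqrt i$. By concavity of the square root, $|W(s)|\le\Xi\sqrt s$ for all real $s\in[0,m]$.

Hoeffding's inequality for sampling without replacement [9] gives $\mathbb P(|W(i)|\ge y\sqrt i)\le2e^{-y^2/2}$. A union bound and integration give $\mathbb E\Xi^2\le2\log(2m)+2\le5J$.

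Fix $k$ and put $s=km/n$. Restrict the weights of the full batch to one half, listed in sorted order. They have the form $(1,\dots,1,\beta,0,\dots,0)$ with $\beta\in[0,1]$, and their total is $(s\pm W(s))/2$. The weights computed within that half have the same form, with total $s/2$. Two vectors of this form are comparable coordinatewise, so their $\ell_1$ distance is $|W(s)|/2$. Adding the two halves,
$$|A_k^m-\bar A_k^{m/2}|\le\frac{Bn}{m\sqrt k}|W(s)|\le B\sqrt{n/m}\ \Xi .$$
Also $|A_k^1|\le B\sqrt n$. Therefore
$$\mathbb E\max_k|\hat A_k|^2\le2B^2n+2\sum_{j=1}^J2^j\cdot B^2\frac n{2^j}\cdot5J\le12B^2nJ^2.$$
The same argument applies to $\hat\Gamma$, with $G$ in place of $B$. ∎

*Proof of the upper bound in Theorem 4.* We use the following result of Nemirovski et al. [17, Section 3]. Consider a Lipschitz convex–concave function on a product of two compact convex sets. Suppose that set $i\in\{1,2\}$ has a distance-generating function that is $1$-strongly convex in some norm and has range at most $D_i^2$. Suppose also that there are unbiased estimates of the partial sub- and supergradients whose dual norms have second moments at most $V_i^2$. Then $N$ steps of stochastic mirror descent give an expected duality gap of $O((D_1V_1+D_2V_2)/\sqrt N)$, with a universal constant.

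We apply this to $\Phi$ on $X\times Y$ with $N=n$.

- On $X$, use $\frac12\|x-x_1\|^2$ for any $x_1\in X$, and the estimate $\sum_k\mu_k\hat\Gamma_k$. Then $D_1\le R$ and $V_1\le rGJ\sqrt{12n}$.
- On $Y$, use $2J\|\mu\|_p^2$ with $p=1+1/J$, and the estimate $\hat A$. This function is $1$-strongly convex in $\ell_1$, because $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ and $\|\cdot\|_1\le2\|\cdot\|_p$ on $\mathbb R^n$. Then $D_2\le r\sqrt{2J}$ and $V_2\le BJ\sqrt{12n}$.

The expected duality gap is therefore $O((GR+B)\omega_nJ^2)$. By Lemma 11, the error in $L$ exceeds the duality gap by at most $B\omega_n$.

It remains to enforce the sample budget. Draw all levels $j_1,\dots,j_n$ in advance. The run needs $n+nU$ samples, where
$$U=\frac1n\sum_{t=1}^n2^{j_t}\mathbf 1\{j_t\le J\}$$
is a sum of independent $[0,1]$-valued variables with $\mathbb EU=J$. The Chernoff bound gives $\mathbb P(U>3J)\le e^{-J}\le1/n$. In that event, return any point without sampling. This adds at most $B/n\le B\omega_n$ to the expected error, and the method never uses more than $T$ samples.

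Finally, Lemma 11 gives $\omega_n\le\sqrt{42J}\,\omega_T$, and $J\le\log_2T$. The expected error is thus $O((GR+B)\omega_T\log^{5/2}T)$. ∎

## Appendix C. Calculations for the Examples

**CVaR.** Admissibility means $q_i\le1/(\alpha T)$, so $\|q\|^2\le1/(\alpha T)$. The uniform vector on $\lceil\alpha T\rceil$ coordinates gives $\omega_T^2\ge1/\lceil\alpha T\rceil$.

**Cressie–Read.** Here $\phi(w)=(w^k-kw+k-1)/(k(k-1))$ with $k>1$. Admissibility means $\frac1T\sum_i(Tq_i)^k\le c$, where $c=1+k(k-1)\rho$.

For $k\ge2$, the power mean inequality gives $T^{-1/2}\le\omega_T\le c^{1/k}T^{-1/2}$.

For $k<2$, we have $\|q\|\le\|q\|_k\le c^{1/k}T^{-(k-1)/k}$. Conversely, for large $T$, set $Tq_1=((c-1)T)^{1/k}\in[1,T]$ and spread the remaining mass uniformly. This vector is admissible, so $\omega_T\ge(c-1)^{1/k}T^{-(k-1)/k}$.

**Kullback–Leibler.** Here $\phi(w)=w\log w-w+1$. A point mass has divergence $\log T$ from the uniform vector. By convexity, mixing it into the uniform vector with weight $\rho/\log T\le1$ gives an admissible vector. Thus $\omega_T\ge\rho/\log T$ for large $T$.

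Conversely, $\phi(w)\ge w(\frac12\log T-1)$ for $w\ge\sqrt T$. For $T>e^2$, the coordinates of an admissible $q$ with $q_i\ge T^{-1/2}$ therefore have total mass at most $\rho/(\frac12\log T-1)$. The other coordinates have Euclidean norm at most $T^{-1/4}$. Hence $\omega_T\asymp1/\log T$ for fixed $\rho$.
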